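# How much can ABC degrade a surrogate posterior? Sharp worst-case bounds over continuous distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate Bayesian computation (ABC) with surrogate posteriors accepts a simulation when its learned Gaussian mixture posterior is close to that of the observation. We determine how much of the surrogate's accuracy this step can lose. Suppose that the surrogate has $K\ge4$ components and average Kullback–Leibler error at most $\kappa\le1$, and that the true posteriors have local covering number at most $\Lambda$, where $\Lambda\ge2$. Over all continuous distances and positive tolerances fixed in advance, the smallest worst-case squared Hellinger error of rejection ABC has exact order $\min\{1,K\kappa,\Lambda\kappa+\sqrt\kappa\}$. Here the parameter dimension is fixed and the data dimension is unrestricted. The surrogate itself has error at most $\kappa$. For the $L_2$ and mixture Wasserstein distances, the worst-case error is maximal at every positive tolerance. We also give explicit unconstrained three-component surrogates for a conjugate normal model. They converge to the truth and their training likelihood tends to infinity, yet $L_2$-based ABC returns, in the limit, one prescribed posterior for almost every observation.

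**Keywords** Approximate Bayesian computation, surrogate posteriors, Gaussian mixtures, minimax lower bounds, covering dimension.

## 1 Introduction

Forbes, Nguyen, Nguyen and Arbel (2021) proposed using an entire approximate posterior as the summary statistic in ABC. They fit a Gaussian locally linear mapping (GLLiM) to simulated pairs of parameters and data. This assigns a Gaussian mixture to every data set. The mixtures are then compared in the $L_2$ distance or in the mixture Wasserstein distance $\mathrm{MW}_2$ of Chen et al. (2019) and Delon and Desolneux (2020).

Their Theorem 2 asserts convergence to the true posterior as the tolerance vanishes and the numbers of components and training points grow. Its statistical input is Kullback–Leibler (KL) consistency of the fitted mixture. The theorem gives no rate and does not distinguish between distances. It also assumes a compact space and constrained components, and the authors point out that this excludes GLLiM itself. We ask how far these limitations can be removed.

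Our first result concerns the constraints. For unconstrained GLLiM and the $L_2$ distance, KL consistency does not imply consistency of ABC under any schedule of positive tolerances. Three components and a one-dimensional normal model suffice.

Our main result concerns the rate and the distance. We allow any continuous metric on mixtures and any positive tolerance, chosen before the model and the surrogate, and we find the best possible guarantee up to constants. Even among models with only two distinct posteriors, the ABC step can multiply the error $\kappa$ by a factor of order $K$, until it reaches $\sqrt\kappa$. The obstruction is topological, so no choice of continuous metric avoids it. In the square-root regime, the Hellinger distance with tolerance $\kappa^{1/4}$ is optimal. In contrast, $L_2$ and $\mathrm{MW}_2$ give no nontrivial guarantee.

Section 2 discusses earlier work and Section 3 fixes the setting. The results are stated in Section 4, discussed in Section 5 and proved in Section 6.

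## 2 Related work

Rates for ABC are usually derived for a given vector of summaries (Barber et al., 2015; Li and Fearnhead, 2018). For learned summaries, Li and Tang (2026) give finite-sample bounds for the learned posterior. They also note that exact conditioning on the summary cannot increase the average KL error, and use this to motivate an ABC refinement. Our results show that this monotonicity fails at positive tolerance when the summary is the surrogate posterior, and they give the size of the failure.

The mechanism is a *hub*: a rare point that is a neighbour of many points that are not neighbours of each other. Such configurations underlie the failure of the differentiation theorem in Hilbert space (Preiss, 1979) and the inconsistency of nearest neighbour rules there (Cérou and Guyader, 2006; Collins et al., 2020). Györfi et al. (2026) give recent results for regression and explain why partition rules are unaffected. Aldaz (2018) shows that the largest such configuration governs the $L^1$ norms of ball averages. Our Lemma 3 is a version of his upper bound, and of the domination argument of Stone (1977).

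These works take the metric as given, whereas we optimize over it. To do so we use classical dimension theory. Lemma 2 adapts the Brouwer argument for the width of a ball (see Gromov, 1999). The metric in Section 6.3 is in the spirit of the special metrics of Nagata (1964). To our knowledge, the resulting minimax rate and the GLLiM examples are new.

## 3 Gaussian mixture surrogates and the error of ABC

The parameter space is $\mathbb R^\ell$. A *model* consists of a probability measure $\mu$ on a Borel set $\mathcal Y\subset\mathbb R^d$, for some $d$, and a jointly measurable family of posterior densities $(\pi_y)_{y\in\mathcal Y}$. The joint law $\mu(dy)\pi_y(\theta)d\theta$ determines the prior and the simulator.

A *GLLiM surrogate* with $K$ components has the form
$$
S_y=\sum_{k=1}^K\eta_k(y)\,\mathcal N(A_ky+b_k,\Sigma_k),\qquad \eta_k(y)\propto a_k\,\mathcal N(y;c_k,\Gamma_k),
$$
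with $a_k>0$ and positive definite covariances. It is the conditional law of a joint Gaussian mixture. By splitting a component, a surrogate with fewer components can be written with $K$. Let $\mathcal G_K$ be the set of densities of mixtures of at most $K$ nondegenerate Gaussians on $\mathbb R^\ell$.

Given a metric $D$ on $\mathcal G_K$ and $\epsilon>0$, the acceptance set and the quasi-posterior are
$$
\mathcal A_y=\{z:D(S_y,S_z)\le\epsilon\},\qquad q_y=\frac1{\mu(\mathcal A_y)}\int_{\mathcal A_y}\pi_z\,\mu(dz).
$$
Thus $q_y$ is the exact law of an accepted parameter, and no Monte Carlo error is involved.

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2\in[0,2]$. We use three standard facts: $H^2\le\mathrm{KL}$; $H^2$ is jointly convex; and
$$
H^2(f,g)\ge\sum_j\Big(\sqrt{f(I_j)}-\sqrt{g(I_j)}\Big)^2 \tag{1}
$$
for disjoint sets $I_j$, where $f(I)=\int_If$. The errors before and after the ABC step are
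$$
E=\int\mathrm{KL}(\pi_y\,\|\,S_y)\,\mu(dy),\qquad R=\int H^2(q_y,\pi_y)\,\mu(dy).
$$
By the chain rule, $E$ is at most the KL divergence between the true and fitted joint laws. Reporting $S_y$ without any ABC step gives squared Hellinger error at most $E$.

## 4 Theoretical limits

### 4.1 Failure with three components

Let $\theta\sim\mathcal N(0,2)$ and $y\mid\theta\sim\mathcal N(\theta/2,1/2)$. Then $\mu=\mathcal N(0,1)$ and $\pi_y=\mathcal N(y,1)$. Denote the joint density by $p$.

**Theorem 1.** *In this model, take $D=L_2$. Fix any $\epsilon>0$, any $y_0\in\mathbb R$ and any finite nonempty training set. There are three-component joint Gaussian mixtures $p_\delta$ such that, as $\delta\to0$:*

*(i) $\mathrm{KL}(p\,\|\,p_\delta)\to0$;*

*(ii) the training likelihood of $p_\delta$ tends to infinity;*

*(iii) with the conditional law of $p_\delta$ as surrogate, $q_y\to\mathcal N(y_0,1)$ in total variation for every $y\ne y_0$.*

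*In particular, $R\to2-\frac4{\sqrt5}e^{-y_0^2/10}>\frac15$.*

**Remark.** Given any tolerances $\epsilon_N>0$, one can apply the theorem at each training size $N$. This gives fits that are KL consistent and have arbitrarily high likelihood, but whose ABC output is inconsistent. We use likelihood-maximizing sequences because the unconstrained maximum likelihood estimator does not exist (Day, 1969). The example lies outside the hypotheses of Theorem 2 of Forbes et al. (2021), and we do not claim that EM finds it.

### 4.2 The best guarantee over all continuous distances

We use one assumption on the distance and one on the model.

**(A1)** $D$ is a metric on $\mathcal G_K$ that is continuous as a function of the weights, means and covariances of its two arguments.

**(A2)** For every $r\in(0,1]$, each subset of $\{\pi_y:y\in\mathcal Y\}$ of $H$-diameter at most $r$ can be covered by $\Lambda$ sets of $H$-diameter at most $r/5$.

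Assumption (A1) is a version of (B3) and (B4) in Forbes et al. (2021). It holds for $L_2$, $\mathrm{MW}_2$, Hellinger, total variation and Wasserstein distances. In (A2) we allow $\Lambda\in\{2,3,\dots,\infty\}$, where $\Lambda=\infty$ imposes no restriction. Any model with at most $\Lambda$ distinct posteriors satisfies (A2).

Define
$$
M(K,\Lambda,\kappa)=\inf_{D\text{ satisfying (A1)},\ \epsilon>0}\ \sup R .
$$
The supremum is over models satisfying (A2), in any data dimension, and $K$-component GLLiM surrogates with $E\le\kappa$. The distance and tolerance may depend on $K,\Lambda,\kappa$ and $\ell$, but not on the model or the surrogate.

**Theorem 2.** *For $K\ge4$, $\Lambda\ge2$ and $0<\kappa\le1$,*
$$
\frac1{3200}\min\{1,K\kappa,\Lambda\kappa+\sqrt\kappa\}\le M(K,\Lambda,\kappa)\le C_\ell\min\{1,K\kappa,\Lambda\kappa+\sqrt\kappa\},
$$
*where $C_\ell=\max\{45,\,3(\ell+1)(\ell+2)\}$. The lower bound uses only models with finitely many data values, in dimension $d\le K$. For $D=H$ and any $\epsilon>0$, (A2) and $E\le\kappa$ imply*
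$$
R\le13\epsilon^2+32\kappa/\epsilon^2+2\Lambda\kappa. \tag{2}
$$

The bound of Rakhlin et al. (2005) used by Forbes et al. gives $\kappa$ of order $K^{-1}+N^{-1/2}$. For such $\kappa$, the best guarantee that follows from KL accuracy alone has order $\sqrt\kappa$ when $\Lambda$ is bounded. When $\Lambda=\infty$, it does not tend to zero.

**Sketch of the proof of Theorem 2.** Near a fixed Gaussian, we place an $n$-dimensional ball of mixtures with squared Hellinger radius of order $n\kappa$. If the rule accepts two distant points of this ball, it has bias of order $n\kappa$ even with an exact surrogate. Otherwise, Brouwer's theorem produces a hub with $n$ mutually rejected neighbours. A surrogate that is wrong on a set of mass of order $\kappa$ at the hub then corrupts all $n$ neighbours. The constraints involving $K$ and $\Lambda$ determine how large $n$ can be.

**Remark.** Continuity cannot be dropped from the lower bound. Partition $\mathcal G_K$ into countably many Borel cells of $H$-diameter at most $\sqrt\kappa$. Use tolerance $3/2$ with the discontinuous metric $H+2\cdot\mathbf 1\{\text{different cells}\}$. Then $R\le9\kappa$ whenever $E\le\kappa$ (Section 6.3).

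### 4.3 The original distances and quantile thresholds

**Proposition 1.** *Let $D$ be $L_2$ or $\mathrm{MW}_2$, and let $\epsilon,\kappa>0$. Over models with two distinct posteriors and two-component GLLiM surrogates with $E\le\kappa$, the supremum of $R$ equals its largest possible value, $2$.*

In practice the tolerance is often a quantile of the simulated distances. The population version of this rule, at level $\alpha\in(0,1]$, replaces $\epsilon$ by
$$
\epsilon(y)=\min\big\{r\ge0:\mu\{z:D(S_y,S_z)\le r\}\ge\alpha\big\}.
$$
The square-root loss persists for this rule if the surrogate error is measured in $H^2$ rather than KL.

**Proposition 2.** *Let $K\ge4$, $0<\kappa\le1$ and $\alpha\in(0,1]$, and let $D$ satisfy (A1). There are a model with two distinct posteriors and a $K$-component GLLiM surrogate with $\int H^2(\pi_y,S_y)\,d\mu\le\kappa$ for which the quantile rule has*
$$
R\ge\tfrac1{256}\min\{K\kappa,\sqrt\kappa\}.
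$$

## 5 Conclusion and perspectives

For a continuous distance and a positive tolerance fixed in advance, Theorem 2 gives the order of the best guarantee that the average KL accuracy of a surrogate can provide for ABC. It is a worst-case statement, and is compatible with the improvements that Forbes et al. observe numerically. A stronger guarantee needs a further ingredient, such as constraints on the fitted components, a rule adapted to the fitted surrogate, or a discontinuous acceptance rule. We have not determined the sharp dependence on $K$ when the data dimension is fixed, or the sharp rate for quantile thresholds under KL error.

## 6 Proofs

The three lemmas used below are stated and proved in Section 6.6.

### 6.1 Proof of Theorem 1

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, let $\varphi=\varphi_1$, and let $c=\|\varphi\|_2^2=0.282\ldots$. We use the identity
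$$
\langle\varphi_\sigma(\cdot-a),\varphi_\sigma(\cdot-a')\rangle=(c/\sigma)\,e^{-(a-a')^2/(4\sigma^2)}. \tag{3}
$$
Let $(\theta_1,y_1)$ be a training point, and set
$$
b=\theta_1-y_1,\qquad r^2=\tfrac34\epsilon^2,\qquad\gamma=\delta^2,\qquad\sigma=\delta^4,\qquad w=r\sqrt{\sigma/c}.
$$
Take $\delta\le1/2$ small enough that $w<1$. Define
$$
k_z=w\,\varphi_\sigma(\cdot-z-b),\qquad T_z=(1-w)\pi_z+k_z,\qquad u(z)=(z-y_0)/\gamma,
$$
$$
p_\delta(\theta,z)=(1-\delta)\,\varphi(z)\,T_z(\theta)+\delta\,\varphi_\gamma(z-y_0)\,\pi_{u(z)}(\theta).
$$
This is a mixture of three bivariate Gaussians. The spike $k_z$ has vanishing mass but $\|k_z\|_2=r$, and it will separate ordinary observations from each other. The last component supplies the hubs.

Since $p_\delta\ge(1-\delta)(1-w)p$, claim (i) holds. The same inequality bounds $p_\delta$ away from zero at every training point. Also $p_\delta(\theta_1,y_1)\ge(1-\delta)\varphi(y_1)\varphi(0)\,w/\sigma\to\infty$, which proves (ii).

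For (iii), the surrogate is $S_z=(1-\eta(z))T_z+\eta(z)\pi_{u(z)}$, where
$$
\frac{\eta(z)}{1-\eta(z)}=\frac{\varphi(u(z))}{\delta(1-\delta)\varphi(z)}.
$$
Let $W=[y_0-\delta,y_0+\delta]$. Outside $W$ we have $|u(z)|>1/\delta$. Since $z^2\le2y_0^2+2\gamma^2u(z)^2$, it follows that
$$
\varphi(u(z))/\varphi(z)\le\exp\big(y_0^2-1/(4\delta^2)\big).
$$
Hence $\eta\to0$ uniformly outside $W$. On the other hand, $\eta\to1$ uniformly where $u(z)$ lies in a fixed bounded set. The $L_2$ norms of $T_z$ and $\pi_u$ are uniformly bounded, so in $L_2$, uniformly on the stated sets,
$$
S_z=\pi_z+k_z+o(1)\quad(z\notin W),\qquad S_z=\pi_{u(z)}+o(1)\quad(u(z)\text{ bounded}).
$$
Moreover, $0\le\langle\pi_x,k_z\rangle\le w\to0$ for all $x,z$.

Fix $y\ne y_0$, so that $y\notin W$ for small $\delta$. If $z\notin W$ and $|z-y|\ge3\sigma$, then (3) gives
$$
\|S_y-S_z\|_2^2\ge\|k_y-k_z\|_2^2-o(1)\ge2r^2(1-e^{-9/4})-o(1)>\epsilon^2 .
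$$
Thus $\mu(\mathcal A_y\setminus W)\le3\delta^4$ for small $\delta$. If instead $|u(z)-y|\le\epsilon$, then
$$
\|S_y-S_z\|_2^2=\|\pi_y-\pi_{u(z)}\|_2^2+r^2+o(1)\le\big(\tfrac c2+\tfrac34\big)\epsilon^2+o(1)<\epsilon^2 .
$$
These $z$ form an interval of length $2\epsilon\delta^2$, which is eventually contained in $W$. Thus $\mu(\mathcal A_y\cap W)\ge\epsilon\varphi(y_0)\delta^2$ for small $\delta$.

The proportion of accepted data lying in $W$ therefore tends to one. Since $\pi_z\to\pi_{y_0}$ in total variation uniformly on $W$, claim (iii) follows. Finally, bounded convergence gives
$$
R\to\int2\big(1-e^{-(y-y_0)^2/8}\big)\varphi(y)\,dy=2-\tfrac4{\sqrt5}e^{-y_0^2/10}.\qquad\square
$$

### 6.2 Proof of Theorem 2: lower bound

**A ball of mixtures.** Let $n\ge1$ satisfy $2n+2\le K$, and let $B$ be the closed unit ball of $(\mathbb R^n,\|\cdot\|_1)$. For $L,\lambda>0$, put
$$
g_j=\mathcal N(jLe_1,I_\ell)\quad(0\le j\le2n),\qquad g_*=\mathcal N(-\lambda e_1,I_\ell),
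$$
and let $\bar g$ be the average of these $2n+2$ densities. For $0<t\le1/4$, $0<\zeta\le\min\{t,1/25\}$ and $x\in B$, define
$$
S^x=(1-\zeta)\Big[(1-t\|x\|_1)g_0+t\sum_{k=1}^n\big(x_k^+g_k+x_k^-g_{n+k}\big)\Big]+\zeta\bar g,\qquad S^*=(1-\zeta)g_*+\zeta\bar g .
$$
All weights are positive. By Lemma 1, any finite list of these mixtures is realized by a $K$-component GLLiM surrogate at distinct data points, with $d\le K$. We are free to assign masses and true posteriors to those points.

Distinct Gaussians are linearly independent, so $x\mapsto S^x$ is injective. Under (A1), $\rho(x,x')=D(S^x,S^{x'})$ is therefore a continuous metric on $B$.

From $S^x\ge(1-\zeta)(1-t)g_0$ and $S^*\ge(1-\zeta)g_*$, we obtain
$$
\mathrm{KL}(g_0\|S^x)\le4t,\qquad\mathrm{KL}(g_*\|S^x)\le\lambda^2/2+1,\qquad\mathrm{KL}(g_*\|S^*)\le2\zeta. \tag{4}
$$

We choose $L$ so large that
$$
\|x-x'\|_1\ge1/2\quad\Longrightarrow\quad H^2(S^x,S^{x'})\ge t/40. \tag{5}
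$$
To see that this is possible, let $v_j,v_j'$ be the weights of $g_j$ in the two mixtures, for $1\le j\le2n$. Then $\sum|v_j-v_j'|\ge(1-\zeta)t/2$, while $\sum v_j$ and $\sum v_j'$ are at most $2t$. By Cauchy–Schwarz,
$$
\sum_j\Big(\sqrt{v_j}-\sqrt{v_j'}\Big)^2\ge\frac{(1-\zeta)^2t^2/4}{8t}>\frac t{35}.
$$
As $L\to\infty$, the $S^x$-mass of the slab $\{|\langle\theta,e_1\rangle-jL|<L/2\}$ tends to $v_j$, uniformly in $x$. Now (1) gives (5).

**Choice of constants.** Fix $D$ and $\epsilon$. Set
$$
V=\min\big\{K,\ \kappa^{-1},\ \max(\Lambda,\kappa^{-1/2})\big\},\qquad n=\max\{1,\lfloor V/4\rfloor\},
$$
$$
t=V\kappa/4,\qquad\zeta=\kappa/25,\qquad\lambda=2,\qquad h=\kappa/8.
$$
Then $V\ge1$, $V/8\le n\le V$, and the constraints on $n,t,\zeta$ hold. Since $\min\{1,K\kappa,\Lambda\kappa+\sqrt\kappa\}\le2V\kappa$, it suffices to construct an example with $R\ge V\kappa/1600$. Apply Lemma 2 to $\rho$ and $\epsilon$.

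**First case: a distant pair is accepted.** Suppose that $\rho(x,x')\le\epsilon$ and $\|x-x'\|_1\ge1/2$. Take two data points of mass $1/2$, with true and surrogate posteriors both equal to $S^x$ at the first and to $S^{x'}$ at the second. Then $E=0$ and (A2) holds. Both points have the same quasi-posterior, so the triangle inequality and (5) give
$$
R\ge\tfrac14H^2(S^x,S^{x'})\ge V\kappa/640.
$$

**Second case: there is a hub.** Suppose that $\rho(x_0,x_i)\le\epsilon$ for $1\le i\le n$, and $\rho(x_i,x_j)>\epsilon$ for $1\le i<j\le n$. Take the following $n+2$ data points.

| Data point | Mass | Surrogate | True posterior |
|---|---|---|---|
| hub | $h$ | $S^{x_0}$ | $g_*$ |
| leaf $i$, $1\le i\le n$ | $h$ | $S^{x_i}$ | $S^{x_i}$ if $\Lambda\ge\kappa^{-1/2}$, otherwise $g_0$ |
| remainder | $1-(n+1)h$ | $S^*$ | $g_*$ |

The masses are valid because $(n+1)h\le V\kappa/4\le1/4$.

If $\Lambda\ge\kappa^{-1/2}$, there are at most $n+1\le\Lambda$ distinct posteriors, and the leaves contribute nothing to $E$. Otherwise there are two distinct posteriors and $V\le\kappa^{-1/2}$. By (4), the leaves then contribute at most $4nht\le hV^2\kappa\le h$. In both situations (A2) holds, and
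$$
E\le3h+h+2\zeta\le\kappa.
$$

A leaf $y$ accepts itself, the hub and possibly the remainder, but no other leaf. Hence $q_y=(1-s)\pi_y+sg_*$ with $s\ge1/2$. Let $I=\{\langle\theta,e_1\rangle<-1\}$. We have $g_*(I)>0.84$ and $g_j(I)<0.16$ for $0\le j\le 2n$. Therefore $\pi_y(I)\le0.16+\zeta\le0.2$ and $q_y(I)\ge0.42$. By (1),
$$
H^2(q_y,\pi_y)\ge\big(\sqrt{0.42}-\sqrt{0.2}\big)^2>1/25. \tag{6}
$$
Summing over the leaves gives $R\ge nh/25\ge V\kappa/1600$. $\square$

### 6.3 Proof of Theorem 2: upper bounds

Let $e(y)=H(\pi_y,S_y)$, so that $\int e^2d\mu\le\kappa$. By convexity,
$$
H^2(q_y,\pi_y)\le\frac1{\mu(\mathcal A_y)}\int_{\mathcal A_y}H^2(\pi_z,\pi_y)\,\mu(dz). \tag{7}
$$
Call a measurable set $C\subset\mathcal Y$ a *clique* if $C\subset\mathcal A_y$ for every $y\in C$.

**The Hellinger distance.** If $\epsilon>2/5$, then (2) follows from $R\le2$. Suppose that $\epsilon\le2/5$ and $\Lambda<\infty$, and let $G=\{e\le\epsilon/4\}$. Markov's inequality gives $\mu(G^c)\le16\kappa/\epsilon^2$.

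For any $z$, the set $\{\pi_y:y\in G\cap\mathcal A_z\}$ has diameter at most $5\epsilon/2\le1$. By (A2), it is covered by $\Lambda$ sets of diameter at most $\epsilon/2$, which we may take to be closed. The points of $G$ whose posteriors lie in one of these sets form a clique, since their surrogates are within $\epsilon/4+\epsilon/2+\epsilon/4$ of each other. Thus Lemma 3 applies with $m=\Lambda$.

For $y\in G$ and $z\in\mathcal A_y$, we have $H^2(\pi_z,\pi_y)\le2e(z)^2+2(5\epsilon/4)^2$. By (7) and Lemma 3,
$$
R\le2\mu(G^c)+\tfrac{25}8\epsilon^2+2\Lambda\kappa .
$$
This proves (2). Taking $\epsilon=\kappa^{1/4}$ gives $M\le45\sqrt\kappa+2\Lambda\kappa$.

**A cover of $\mathcal G_K$.** Let $m=K(\ell+1)(\ell+2)/2$. We use two facts about the covering dimension of metric spaces (Engelking, 1978):

- A space that is a countable union of closed subsets of dimension at most $m-1$ has dimension at most $m-1$.
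- In a space of dimension at most $m-1$, every open cover has a locally finite open refinement in which each point lies in at most $m$ sets.

For $k\le K$, the parameters of mixtures with $k$ distinct components and positive weights form an open subset of a Euclidean space of dimension at most $m-1$. The map from this set to $(\mathcal G_K,H)$ is continuous. It is locally injective because finite Gaussian mixtures are identifiable up to labels (Yakowitz and Spragins, 1968). So $\mathcal G_K$ is a countable union of homeomorphic copies of compact Euclidean balls of dimension at most $m-1$, and its dimension is at most $m-1$.

Consequently, there is a locally finite continuous partition of unity $(\psi_a)$ on $(\mathcal G_K,H)$ with two properties. Each set $\{\psi_a>0\}$ has diameter at most $\sqrt\kappa$, and at most $m$ of the $\psi_a$ are nonzero at any point.

**A metric adapted to the cover.** For $f,f'\in\mathcal G_K$, define
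$$
\Delta(f,f')=\max\Big\{H(f,f'),\ 4m\sup_a|\psi_a(f)-\psi_a(f')|\Big\},
$$
$$
\beta(f,f')=\Big(\frac1{2m}-\max_a\min\{\psi_a(f),\psi_a(f')\}\Big)_+,\qquad D=\min\{1,\Delta\}+\beta .
$$
These functions are symmetric, and continuous by local finiteness. The function $\Delta$ is a metric. Since $\max_a\psi_a(f)\ge1/m$,
$$
\Delta(f,f')\le2\quad\Longrightarrow\quad\beta(f,f')=0. \tag{8}
$$
Also,
$$
|\beta(f,f'')-\beta(f,f')|\le\sup_a|\psi_a(f'')-\psi_a(f')|\le\min\{1,\Delta(f',f'')\}.
$$

By (8), $D$ vanishes exactly on the diagonal. We check that $D(f,f'')\le D(f,f')+D(f',f'')$. If $\beta(f,f'')=0$, this follows from the triangle inequality for $\min\{1,\Delta\}$. Otherwise $\Delta(f,f'')>2$, and by symmetry we may assume that $\Delta(f,f')>1$. Then
$$
D(f,f'')=1+\beta(f,f'')\le1+\beta(f,f')+\min\{1,\Delta(f',f'')\}\le D(f,f')+D(f',f'').
$$
Thus $D$ satisfies (A1).

Take $\epsilon=1$. By (8), $D\le1$ if and only if $\beta=0$. Hence $\mathcal A_z$ is the union of those sets $C_a=\{y:\psi_a(S_y)\ge1/(2m)\}$ that contain $z$. There are at most $m$ of them, and each is a clique. Accepted pairs satisfy $H(S_y,S_z)\le\sqrt\kappa$, so
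$$
H^2(\pi_z,\pi_y)\le3\big(e(y)^2+\kappa+e(z)^2\big).
$$
Now (7) and Lemma 3, with $G=\mathcal Y$, give
$$
R\le3(m+2)\kappa\le3(\ell+1)(\ell+2)K\kappa.
$$
Together with $R\le2$, this completes the proof. $\square$

For the partition rule in Section 4.2, each acceptance set is a single clique. The last calculation then applies with $m=1$ and gives $R\le9\kappa$.

### 6.4 Proof of Proposition 1

Let $g_0=\mathcal N(0,I_\ell)$. For each $\sigma>0$, a two-component GLLiM surrogate on $\mathbb R^2$ realizes all the mixtures
$$
(1-w)g_0+w\,\mathcal N(ve_1,\sigma^2I_\ell),\qquad(w,v)\in(0,1)\times\mathbb R.
$$
Indeed, take $w$ to be the logistic function of the first data coordinate and $v$ to be the second coordinate.

Put $r^2=3\epsilon^2/4$. For any $n\ge2$ and $\omega\in(0,1)$, we construct a hub and $n$ leaves of this form, all with $w\le\omega$. Each leaf will be within $\epsilon$ of the hub and farther than $\epsilon$ from the other leaves.

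For $L_2$, give leaf $i$ the location $v=i$ and the weight $w=r/\|\mathcal N(0,\sigma^2I_\ell)\|_2$. Give the hub location $0$ and weight $w^2$. As $\sigma\to0$, we have $w\to0$. Distances between leaves tend to $\sqrt2\,r>\epsilon$, and distances to the hub tend to $r<\epsilon$.

For $\mathrm{MW}_2$, take $\sigma=1$. All components then have the same covariance, so $\mathrm{MW}_2$ is the quadratic Wasserstein distance between the laws $(1-w)\delta_0+w\delta_v$. Give the hub $v=0$ and $w=\omega$. Give leaf $i$ the values $v_i=4^iv_0$ and $w_i=r^2/v_i^2$, with $v_0$ large. Each leaf is at distance $r$ from the hub. For $i<j$, any coupling $(X_i,X_j)$ of the two laws satisfies $\mathbb E[X_iX_j]\le w_jv_iv_j\le r^2/4$. The squared distance between the leaves is therefore at least $3r^2/2>\epsilon^2$.

In either case, give the hub true posterior $\mathcal N(\lambda e_1,I_\ell)$ and mass $h=\min\{1/2,\kappa/\lambda^2\}$. Give each leaf true posterior $g_0$ and mass $(1-h)/n$. Then $E\le h\lambda^2/2-\log(1-\omega)\le\kappa$ for small $\omega$. As $n\to\infty$, the quasi-posterior at every leaf tends to the true posterior of the hub. The supremum of $R$ is thus at least $2(1-h)(1-e^{-\lambda^2/8})$. Let $\lambda\to\infty$. $\square$

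### 6.5 Proof of Proposition 2

Let $V=\min\{K,\kappa^{-1/2}\}$ and $n=\max\{1,\lfloor V/4\rfloor\}$. We must obtain $R\ge V\kappa/256$.

Suppose first that $\alpha\ge V\kappa/4$. Take two data points of masses $\alpha/2$ and $1-\alpha/2$, with posteriors $\mathcal N(0,I_\ell)$ and $\mathcal N(-2e_1,I_\ell)$ respectively. A single affine Gaussian component reproduces both exactly. The first point must accept the second, so (6) applies to it. Hence $R\ge\alpha/50\ge V\kappa/200$.

Now suppose that $\alpha<V\kappa/4$. Put
$$
h=\min\{\alpha/2,\kappa/4\},\qquad J=\lfloor\kappa/(4h)\rfloor,
$$
so that $\kappa/8\le Jh\le\kappa/4$. Use the mixtures of Section 6.2 with $t=\zeta=\kappa/25$. Applying (1) to $\{\langle\theta,e_1\rangle<-\lambda/2\}$, choose $\lambda$ so large that
$$
H^2\big((1-s)g_0+sg_*,\,g_0\big)\ge h/(2\alpha)\qquad\text{for all }s\in[h/\alpha,1]. \tag{9}
$$

Choose $J$ disjoint closed $\|\cdot\|_1$-balls of positive radius inside $B$. By compactness, there is $\epsilon_0>0$ such that $\rho>\epsilon_0$ for points in different balls, and also for points of one ball that are at least half its radius apart. Lemma 2, rescaled, then gives a hub and $n$ leaves in each ball, at tolerance $\epsilon_0$.

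Realize these mixtures and $S^*$ using Lemma 1. Give each hub mass $h$ and true posterior $g_*$. Give each leaf mass $\alpha-h$ and true posterior $g_0$. The mass used is at most $Jn\alpha$. If $h=\alpha/2$, this is at most $n\kappa/2\le1/2$. Otherwise $J=1$, and it is at most $V^2\kappa/4\le1/4$. Put the remaining mass at the point with surrogate $S^*$, with true posterior $g_*$. By (4),
$$
\int H^2(\pi_y,S_y)\,d\mu\le2Jh+4t+2\zeta\le\kappa.
$$

A leaf $y$ and its hub have total mass $\alpha$. Hence $\epsilon(y)\le\epsilon_0$, and no other leaf is accepted. The acceptance set has mass at least $\alpha$, so $q_y=(1-s)g_0+sg_*$ with $s\ge h/\alpha$. By (9),
$$
R\ge Jn(\alpha-h)\frac h{2\alpha}\ge\frac{Jnh}4\ge\frac{V\kappa}{256}.\qquad\square
$$

### 6.6 Auxiliary results

**Lemma 1.** *Fix $k$ Gaussian densities. Any finite list of their mixtures with strictly positive weights is the list of values of a $k$-component GLLiM surrogate at distinct points of $\mathbb R^k$.*

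*Proof.* Take equal $a_j$, and set $c_j=e_j$, $\Gamma_j=I_k$ and $A_j=0$. Let $b_j,\Sigma_j$ be the parameters of the given Gaussians. Then $\eta_j(y)=e^{y_j}/\sum_le^{y_l}$. The $i$th weight vector $(w_{ij})_j$ is attained at the point with coordinates $i+\log w_{ij}$. These points are distinct, because the exponentials of their coordinates sum to $e^i$. $\square$

**Lemma 2.** *Let $B$ be the closed unit ball of a norm on $\mathbb R^n$, let $\rho$ be a continuous metric on $B$, and let $\epsilon>0$. At least one of the following holds.*

*(a) There are $x,x'\in B$ with $\rho(x,x')\le\epsilon$ and $\|x-x'\|\ge1/2$.*

*(b) There are $x_0,\dots,x_n\in B$ with $\rho(x_0,x_i)\le\epsilon$ for all $i$, and $\rho(x_i,x_j)>\epsilon$ for $1\le i<j\le n$.*

*Proof.* Suppose that both fail. Choose a maximal set of points $a_i$ with pairwise $\rho$-distances greater than $\epsilon$. It is finite by compactness, and the closed $\rho$-balls of radius $\epsilon$ about the $a_i$ cover $B$.

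Since (b) fails, no point lies in $n+1$ of these balls. Since (a) fails, the ball about $a_i$ is contained in $\{x:\|x-a_i\|<1/2\}$. A decreasing family of compact sets with empty intersection has an empty member, so both properties persist for some radius $\epsilon'>\epsilon$. Define the continuous map
$$
F(x)=\frac{\sum_i(\epsilon'-\rho(x,a_i))_+\,a_i}{\sum_i(\epsilon'-\rho(x,a_i))_+}.
$$
Then $\|F(x)-x\|\le1/2$. Moreover, $F(B)$ lies in finitely many convex hulls of at most $n$ points, so it has Lebesgue measure zero.

However, if $\|b\|\le1/2$, the map $x\mapsto b+x-F(x)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, at which $F(x)=b$. Thus $F(B)$ contains a ball, a contradiction. $\square$

**Lemma 3.** *Let $D$ be a separable metric for which $y\mapsto S_y$ is measurable, and fix $\epsilon>0$. Then $\mu(\mathcal A_y)>0$ for almost every $y$. Let $G\subset\mathcal Y$ be measurable, and suppose that each $G\cap\mathcal A_z$ is covered by at most $m$ cliques. Then, for measurable $f\ge0$,*
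$$
\int_G\frac1{\mu(\mathcal A_y)}\int_{\mathcal A_y}f\,d\mu\ \mu(dy)\le m\int f\,d\mu .
$$

Separability and measurability hold under (A1) and for the partition metric of Section 4.2.

*Proof.* By separability, countably many cliques cover $\mathcal Y$. Almost every point lies in one of positive mass, which proves the first claim. By symmetry of acceptance and Tonelli's theorem, the left side equals
$$
\int f(z)\int_{G\cap\mathcal A_z}\frac{\mu(dy)}{\mu(\mathcal A_y)}\ \mu(dz).
$$
On a clique $C$ we have $\mu(\mathcal A_y)\ge\mu(C)$. Each clique therefore contributes at most $1$ to the inner integral. $\square$
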